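# The Memory Cost of Asynchronous Sampling in Point-to-Subspace Proximity Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank event detection asks whether a vector of sensor readings lies within distance $\Delta$ of a known $r$-dimensional subspace in the supremum norm. The subsampled tester of Mareček, Maroulis, Kalogeraki, and Gunopulos detects events that affect an $\epsilon$ fraction of the sensors, and it retains about $r/\epsilon$ readings. We ask how much memory a one-pass tester can save when the affected readings are off by more than $K\Delta$.

Suppose that every sensor reports exactly once, in a worst-case order and with worst-case bounded noise. We construct a subspace of dimension $O(K^4\log(1/\epsilon))$ for which every randomized tester needs $\Omega\big(\epsilon^{-1/(4\log_2K+13)}/\log^7(2K)\big)$ bits. For $K\ge12$, we give a tester that keeps $\epsilon^{-1/\lfloor\log_2(K/3)\rfloor}$ bits, up to factors polynomial in $r$ and in the logarithms of $1/\epsilon$ and of the range of the readings. At polylogarithmic rank, the optimal exponent is therefore $\Theta(1/\log K)$. In a known order, the exponent instead drops from $1$ to $0$ as $K$ passes $3$. All bounds count the memory kept between readings and leave computation unrestricted.

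## I. Introduction

A traffic-control system or a power network produces many more readings than a small monitoring device can store. Mareček et al. [1] model normal behaviour as a point of a low-dimensional subspace, perturbed by at most $\Delta$ in each coordinate. Their tester collects $\tilde O(r/\epsilon)$ random coordinates and solves a linear program. Its cost does not depend on the number $n$ of sensors, provided that an event affects $\epsilon n$ of them.

For a local event, such as one blocked junction, $\epsilon$ is close to $1/n$ and the sample is the whole input. A tester then has to *see* a constant fraction of the readings, but it may not have to *keep* them. It knows the subspace in advance, and a serious event may exceed the noise by a large factor $K$.

The possible saving turns out to depend on two features of sensor data emphasised in [1]: asynchronous sampling and missing values. The subsampled tester is indifferent to both. The optimal memory is not.

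Existing lower bounds for streaming $\ell^\infty$ regression [2], [3] do not settle the question. They hide information in the matrix, or in which of its rows appear, or they update a coordinate more than once. When the subspace is known and each sensor reports exactly once, none of these options is available. We show that the order of arrival is enough to make the problem hard.

The contributions are as follows.

- **A lower bound for asynchronous streams** (Theorem 1). For every fixed $K$, some subspace of dimension $O(K^4\log(1/\epsilon))$ requires $\Omega(\epsilon^{-1/(4\log_2K+13)})$ bits. In particular, $\mathrm{poly}(r,\log n)$ bits cannot approximate the $\ell^\infty$ distance to a known subspace within any constant factor.
- **A tester with the same exponent up to a constant factor** (Theorem 2). It applies to bounded readings and $K\ge12$, and it has one-sided error. It is not computationally efficient. Its purpose is to show that the unusual dependence on $1/\log K$ is the true one.
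- **A comparison with the two neighbouring models** (Theorem 3). For bounded readings in a known order, $K=3$ is a sharp threshold. With missing values, no fixed $K$ helps, already at logarithmic rank.

The table gives the worst-case memory for fixed $K$, up to factors polylogarithmic in $1/\epsilon$. The worst case is over ranks and ranges of readings that are polylogarithmic in $1/\epsilon$.

| Stream | $1<K<3$ | Larger $K$ |
|---|---|---|
| Complete, known order | $1/\epsilon$ | $1$, for $K>3$ |
| Complete, arbitrary order | $1/\epsilon$ | $\epsilon^{-\Theta(1/\log K)}$, for $K\ge12$ |
| Missing values | $1/\epsilon$ | $1/\epsilon$ |

## II. An Approach

### A. A Model

A matrix $R\in\mathbb R^{r\times n}$ is known in advance. We scale the readings so that $\Delta=1$, and we assume $x\in[-M,M]^n$ for a known $M\ge2$. Throughout, $0<\epsilon\le1/8$, $K\ge1$, and $\log$ has base 2. Write
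$$\operatorname{dist}(x,R)=\min_{c\in\mathbb R^r}\|x-cR\|_\infty .$$

The vector $x$ is *normal* if $\operatorname{dist}(x,R)\le1$. It is a *$(K,\epsilon)$-event* if, for every $c$, at least $\epsilon n$ coordinates satisfy $|x_i-(cR)_i|>K$. The case $K=1$ is the setting of [1, Theorem 1], where we allow the violated coordinates to depend on $c$. For $\epsilon=1/n$, an event is any vector with $\operatorname{dist}(x,R)>K$.

The input is a stream of readings $(i,x_i)$, of one of three kinds.

1. *Synchronous:* the coordinates arrive in the order $1,\dots,n$.
2. *Asynchronous:* each coordinate arrives exactly once, in an arbitrary order.
3. *Incomplete:* each coordinate arrives at most once. Only delivered coordinates count in the two definitions above.

A *$(K,\epsilon)$-tester with $s$ bits* has $2^s$ states. Each new state is an arbitrary function of the previous state, the current reading, and a read-only random string. The final state and the random string determine the answer. The stream is chosen independently of that string. The tester must accept every normal input and reject every event, each with probability at least $2/3$.

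Thus $R$, the random string, and the computation within a step are free. This makes the lower bounds stronger. It also means that the upper bounds concern retained information only.

### B. Discretisation and Subsampling

Both of our testers begin in the same way. Given $\kappa\in(0,1]$, let $\mathcal F$ be a maximal $\kappa$-separated subset, in $\ell^\infty$, of
$$\{cR:\|cR\|_\infty\le M+1\}.$$
Comparing volumes in the row space gives $|\mathcal F|\le(1+2(M+1)/\kappa)^r$. Put
$$d=\ln|\mathcal F|+2=O(r\log(M/\kappa)).$$

Following [1], draw $\lceil d/\epsilon\rceil$ coordinates independently and uniformly. Let $I$ be the set drawn, and ignore all other readings. Round each $x_i$ to a nearest multiple $y_i$ of $2\kappa$. Say that $f\in\mathcal F$ *fits* a pair $(i,y)$ if $|f_i-y|\le1+2\kappa$. We use two facts.

**(F1)** If $x$ is normal, some $f^*\in\mathcal F$ fits every $(i,y_i)$.

**(F2)** If $x$ is an event, then with probability at least $1-e^{-2}$, every $f\in\mathcal F$ has a coordinate $i\in I$ with $|x_i-f_i|>K$.

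The first is the triangle inequality. The second is a union bound, since $|\mathcal F|(1-\epsilon)^{d/\epsilon}\le e^{-2}$.

For $K>1$, one can take $\kappa=\min\{1,(K-1)/3\}$, store the whole rounded sample, and accept if some $f$ fits it. This gives the upper bounds of order $1/\epsilon$ in the table.

## III. The Algorithms

### A. A Tester for Synchronous Streams

The first tester is the halving algorithm [4], run with medians.

> **Algorithm 1.** Start with $\mathcal F'=\mathcal F$.
>
> 1. When $i\in I$ arrives, let $\hat y_i$ be the lower median of the values $f_i$, $f\in\mathcal F'$.
> 2. If $|y_i-\hat y_i|>1+2\kappa$, store $(i,y_i)$, reset $\hat y_i=y_i$, and delete from $\mathcal F'$ every $f$ that does not fit $(i,y_i)$. Reject if $\mathcal F'$ becomes empty.
> 3. At the end, accept if and only if some $f\in\mathcal F$ has $|\hat y_i-f_i|\le2+4\kappa$ for all $i\in I$.

Only the stored pairs are kept. Since the order is known, they determine $\mathcal F'$ at every moment, and hence every $\hat y_i$. This fails in an asynchronous stream, where the tester no longer knows which prediction was in force when a given coordinate arrived.

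### B. A Tester for Asynchronous Streams

The second tester arranges that almost every coordinate receives only a few different predictions, called *anchors*. It gives nearby anchors the same label, so that the label of a normal reading does not depend on its time of arrival. The labels are then checked with a fingerprint.

Let $K\ge12$. We may assume $K<M$, since otherwise there are no events. Take $\kappa=1/2$, so rounded readings are integers in $[-M-1,M+1]$ and "fits" means $|f_i-y|\le2$. Number the elements of $I$ as $1,\dots,m$, and set
$$J=\lfloor\log(K/6)\rfloor,\qquad \lambda=\max\{2,m^{1/(J+1)}\},\qquad \eta=\frac1{8\lambda},\qquad \beta_k=\lambda^{k-J-1}.$$

Each $f\in\mathcal F$ has a weight, initially $1$, and $Z$ denotes the total weight. A pair $(i,y)$, with $y$ a possible rounded reading, is *expected* if the $f$ that do not fit it have total weight at most $\eta Z$. Each coordinate has a list of anchors, initially empty.

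> **Procedure Close.** While possible, take the lexicographically first expected pair $(i,y)$ such that $i$ has at most $J$ anchors, all at distance more than $4$ from $y$. Append $y$ to the anchors of $i$. If it is the $k$-th anchor, multiply by $1+\beta_k$ the weight of each $f$ that does **not** fit $(i,y)$.

The procedure raises the weight of hypotheses that contradict a new anchor, which makes further anchors of the same kind harder to create.

The first $J$ anchors of each coordinate receive permanent labels. Put $\rho_k=12\cdot2^{J-k}$. If the $k$-th anchor is within $\rho_k$ of an earlier anchor of the same coordinate, it copies the label of the first such anchor. Otherwise its label is $k$.

> **Algorithm 2.** Let $N$ be the least prime above $\max\{J,10m|\mathcal F|\}$. Draw $\xi\in\mathbb F_N$ uniformly, set $\varphi=0$, and run Close. For each reading with $i\in I$:
>
> 1. If $(i,y_i)$ is not expected, or $i$ has $J+1$ anchors, store $(i,y_i)$. Set to zero the weight of each $f$ that does not fit it. Reject if $Z=0$, and otherwise run Close.
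> 2. Otherwise $i$ has an anchor within $4$ of $y_i$, because Close has terminated. Let $l_i$ be the label of the first such anchor, and add $l_i\xi^i$ to $\varphi$.
>
> At the end, call $f$ *admissible* if it has positive weight and each unstored $i\in I$ has a labelled anchor within $6$ of $f_i$. Let $l_i(f)$ be the label of the first such anchor. Accept if and only if some admissible $f$ satisfies
> $$\sum_{i\text{ unstored}}l_i(f)\,\xi^i=\varphi .$$

The weights, anchors, and labels are functions of the ordered list of stored pairs. The state therefore consists of that list and $\varphi$.

## IV. An Analysis

Informally, the main result says that no fixed gap between noise and events brings the memory of an asynchronous tester below a power of $1/\epsilon$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. For all $K\ge1$, $\epsilon\le1/8$, and $n\ge1/\epsilon$, there is $R\in\mathbb R^{r\times n}$ with $r\le C_0K^4\log(1/\epsilon)$ such that, for $M\ge480K^2$, every asynchronous $(K,\epsilon)$-tester uses at least*
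$$\frac{c_0}{\log^7(2K)}\;\epsilon^{-1/(4\log K+13)}$$
*bits. This holds even with two-sided error.*

The full proof is in Appendix B. Its idea is that one reading that is off by $1$ can be concealed among many readings that are off by $1/2$. Those can be concealed among still more readings that are off by $1/4$, and so on. Against a tester with somewhat fewer than $q$ bits, each halving multiplies the number of sensors by $q^4$. After about $\log K$ halvings, the remaining errors pass for noise.

The next theorem shows that a polynomial cost per halving cannot be avoided.

**Theorem 2.** *For every $R$ and every $K\ge12$, Algorithm 2 is an asynchronous $(K,\epsilon)$-tester that never rejects a normal input. With $d=O(r\log M)$ as in Section II, it uses*
$$O\!\left((d/\epsilon)^{1/\lfloor\log(K/3)\rfloor}\;d\,\log(dM/\epsilon)\right)$$
*bits.*

*Proof.* **Memory.** Consider any moment at which $Z>0$. Let $k_i$ be the number of anchors of $i$, let $T$ be the number of stored readings that were not expected on arrival, and put
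$$\Psi=\sum_{i:\,k_i\ge2}\beta_{k_i-1}.$$
An unexpected reading multiplies $Z$ by at most $1-\eta$. Creating a $k$-th anchor multiplies it by at most $1+\eta\beta_k$. Other stored readings cannot increase it. For $k_i\ge2$ we have $\sum_{k\le k_i}\beta_k\le2\lambda\beta_{k_i-1}$, and also $\eta m\beta_1\le1/8$. Hence
$$\ln Z\le\ln|\mathcal F|-\eta T+\eta m\beta_1+2\eta\lambda\Psi\le d-\eta T+\Psi/4 .$$

Now take any $f$ of positive weight. Two anchors of a coordinate are more than $4$ apart, so if $k_i\ge2$, then $f$ fails to fit one of the last two. Since every $\beta_k$ that occurs is at most $1$,
$$\ln Z\ge\sum_{i:\,k_i\ge2}\ln(1+\beta_{k_i-1})\ge\Psi/2 .$$
It follows that $\eta T+\Psi/4\le d$, so $T\le8\lambda d$. A coordinate with $J+1$ anchors contributes $1/\lambda$ to $\Psi$, so there are at most $4\lambda d$ such coordinates.

At most $12\lambda d$ pairs are therefore stored, each in $O(\log(mM))$ bits. The fingerprint takes $O(d+\log(mM))$ bits. The bound follows from $m\le2d/\epsilon$ and $J+1=\lfloor\log(K/3)\rfloor$.

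**Labels.** We claim that, among the first $k\le J$ anchors of a coordinate, those with different labels are more than $\rho_k$ apart. We argue by induction on $k$. If the $k$-th anchor gets a new label, the claim is immediate. Otherwise it is within $\rho_k$ of the anchor whose label it copies. That anchor is more than $\rho_{k-1}=2\rho_k$ from all anchors with other labels, which proves the claim.

Moreover, the $k$-th anchor increases the diameter of a label class by at most $\rho_k$. We conclude:

- **(L1)** Labelled anchors at distance at most $12$ have the same label.
- **(L2)** Anchors with the same label are at distance at most $\sum_{k=2}^J\rho_k=6\cdot2^J-12$.

**Normal inputs.** The vector $f^*$ of (F1) always has positive weight. For unstored $i$, the anchor used in Step 2 is within $4+2=6$ of $f_i^*$. So $f^*$ is admissible, and (L1) gives $l_i(f^*)=l_i$. The algorithm accepts.

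**Events.** Suppose that the conclusion of (F2) holds, and let $f$ be admissible. At a stored coordinate, $|x_i-f_i|\le5/2$. At an unstored coordinate with $l_i(f)=l_i$, (L2) gives
$$|x_i-f_i|\le\tfrac12+4+(6\cdot2^J-12)+6<K .$$
Hence $l_i(f)\ne l_i$ for some unstored $i$. The two fingerprints then differ by a nonzero polynomial in $\xi$ of degree at most $m$, whose coefficients do not depend on $\xi$. The probability of acceptance is at most $e^{-2}+m|\mathcal F|/N<1/3$. ∎

The other two models can be settled by standard arguments. Part (i) below shows that, for $K>3$, the hardness in Theorem 1 is due entirely to the order of arrival.

**Theorem 3.** *Let $\zeta\in(0,1]$, $K\ge1$, $\epsilon\le1/8$, and $n\ge1/\epsilon$.*

*(i) For every $R$, Algorithm 1 with $\kappa=\zeta/7$ is a synchronous $(3+\zeta,\epsilon)$-tester with one-sided error. It uses $O\big(r\log(M/\zeta)\log(rM/(\zeta\epsilon))\big)$ bits.*

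*(ii) For some $R$ with $r=O(\zeta^{-4}\log(1/\epsilon))$, and for $M\ge20/\zeta$, every synchronous $(3-\zeta,\epsilon)$-tester uses $\Omega(1/\epsilon)$ bits.*

*(iii) For some $R$ with $r=O(K^2\log(1/\epsilon))$, and for $M\ge3K$, every $(K,\epsilon)$-tester for incomplete streams uses $\Omega(1/\epsilon)$ bits.*

*Proof.* (i) Each stored pair removes at least half of $\mathcal F'$, which gives the memory bound. After Step 2 we always have $|\hat y_i-y_i|\le1+2\kappa$. By (F1), normal inputs are accepted. Acceptance implies that some $f\in\mathcal F$ has $|x_i-f_i|\le3+7\kappa$ throughout $I$. By (F2), events are rejected with probability at least $1-e^{-2}$.

For (ii) and (iii) we use the lemmas of Appendix A. Let $m=\lfloor1/(4\epsilon)\rfloor$. By Lemma 6, it suffices to use $2m$ coordinates and to separate distance at most $1$ from distance above the stated gap. Draw $z\in\{-1,1\}^m$ and $\theta\in[m]$ independently and uniformly.

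For (ii), apply Lemma 5 with $F=2\,\mathrm{Id}_m$, $\omega=10/\zeta$, and $\alpha=\zeta/10$. Stream $(z,\omega F_\theta)/(1+\alpha)$. Its distance is at most $1$ if $z_\theta=1$. Otherwise it is at least $3/(1+\alpha)^2>3-\zeta$.

For (iii), apply Lemma 5 with $F=3K\,\mathrm{Id}_m$ and $\omega=\alpha=1$. Deliver $0$ at each $i\le m$ with $z_i=-1$, and then deliver $F_\theta$ on the last $m$ coordinates. If $z_\theta=1$, the readings agree with $(F_\theta,F_\theta)$ and are normal. Otherwise two equal columns carry the readings $0$ and $3K$, so the distance exceeds $K$.

In both cases, the state after the first part of the stream depends only on $z$, and the second part depends only on $\theta$. For each fixed random string, Lemma 4 bounds the difference in acceptance probabilities by $2\sqrt{s/(2m)}$. Hence $s\ge m/18$. ∎

## V. Related Work

The problem and the subsampling step come from [1]. Epstein and Silwal [5] study the number of constraints needed to test LP-type problems. Chen et al. [6] determine the sample complexity of distribution-free halfspace testing. These results count what a tester sees, whereas ours count what it keeps.

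The closest work concerns streaming $\ell^\infty$ regression with a matrix that is part of the input. Cormode, Dickens, and Woodruff [2] prove a $\min\{n,2^{\Omega(r)}\}$ space lower bound for relative error. Woodruff and Yasuda [3] obtain distortion $O(\sqrt{r\log n})$ with $O(r^2\log^2n)$ bits. They also show that $\ell^\infty$ subspace sketches of distortion $o(\sqrt{r/\log n})$ need $\Omega(n)$ bits. Agarwal and Sharathkumar [7] proved earlier bounds of this kind for extent problems. Parts (ii) and (iii) of Theorem 3 use the same combination of nearly orthogonal vectors and indexing, and (iii) is essentially that argument restated for missing values.

When coordinates may be updated additively, the gap-$\ell^\infty$ bound of [8] already makes the problem hard [3, Remark 1.4]. It gives $\Omega(n/K^2)$ bits. Theorem 2 shows that no bound linear in $n$ extends to complete streams of bounded readings at polylogarithmic rank and $K\ge12$. We know of no earlier polynomial lower bound, for gaps above $3$, with a known matrix and exactly one reading per coordinate.

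Several tools are borrowed. Lemma 4 is the information-theoretic form of the indexing bound [9]. The passage from factorization norm to approximate rank in Lemma 5 is that of Lee and Shraibman [10], based on [11]. Step 5 of Appendix B combines round elimination [12], [13] with rejection sampling from public randomness [14]. Other reductions from streaming to simultaneous communication are known for turnstile streams [15] and for symmetric functions [16]. Algorithm 2 uses a weighted-majority potential [17] and a polynomial fingerprint in the style of [18]. To our knowledge, the error-halving game and the use of weights to limit the number of anchors are new.

## VI. Conclusions

For large events and polylogarithmic rank, the $1/\epsilon$ memory of the subsampled tester can be improved, and the arrival model determines by how much. A known order permits polylogarithmic memory once $K>3$. Missing values permit no improvement in the exponent. A complete stream in an arbitrary order has exponent $\Theta(1/\log K)$.

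Our two bounds on this exponent differ by a factor that tends to $4$ as $K$ grows, and we do not determine the leading constant. It also remains open whether a computationally efficient tester can match Theorem 2.

## Appendix A. Three Standard Tools

We write $\mathcal L(\cdot)$ for the law of a random variable and $\mathrm{TV}$ for total variation distance.

**Lemma 4.** *Let $Z_1,\dots,Z_m$ be independent, and let $\Phi(Z_1,\dots,Z_m)$ take at most $2^s$ values. Then*
$$\frac1m\sum_{u=1}^m\mathbb E_{z\sim Z_u}\,\mathrm{TV}\big(\mathcal L(\Phi\mid Z_u=z),\mathcal L(\Phi)\big)\le\sqrt{\frac s{2m}} .$$
*If each $Z_u$ is uniform on two values, the distance between the two conditional laws is at most $2\sqrt{s/(2m)}$ on average over $u$.*

*Proof.* Independence gives $\sum_uI(Z_u;\Phi)\le H(\Phi)\le s\ln2$, in nats. Apply the inequalities of Pinsker and Jensen. The last claim follows from the triangle inequality. ∎

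For a matrix $F$, let $\gamma_2(F)$ be the minimum of $\max_\theta\|a_\theta\|_2\cdot\max_y\|b_y\|_2$ over all factorizations $F_{\theta y}=\langle a_\theta,b_y\rangle$. This is a norm, and it bounds every entry. Tensoring factorizations shows that it is submultiplicative under entrywise products. An indicator matrix $[\phi(\theta)=\phi(y)]$ has norm at most $1$, as one sees by using standard basis vectors.

**Lemma 5.** *Let $F\in\mathbb R^{m\times m}$ with $m\ge2$ and $\gamma_2(F)\le\Gamma$. Let $\Gamma,\omega\ge1$ and $0<\alpha\le1$. There is a matrix $R=[R_0\;\;\omega R_0]\in\mathbb R^{r\times2m}$, with $r=O((\omega\Gamma/\alpha)^2\log m)$, such that for every row $F_\theta$ and every $x\in\mathbb R^m$,*
$$\frac\omega{\omega+1}\|x-F_\theta\|_\infty\le\operatorname{dist}\big((x,\omega F_\theta),R\big)\le\|x-F_\theta\|_\infty+\alpha .$$

*Proof.* The Johnson–Lindenstrauss lemma [11] has the following form. For any $2m$ vectors and $0<t\le1$, some linear map into dimension $O(t^{-2}\log m)$ changes each inner product $\langle a,b\rangle$ among them by at most $t\|a\|_2\|b\|_2$.

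Apply it to a factorization of $F$ with $t=\alpha/(\omega\Gamma)$. We obtain $R_0$ and vectors $c_\theta$ with $\|c_\theta R_0-F_\theta\|_\infty\le\alpha/\omega$, which gives the upper bound. Conversely, if $\|(x,\omega F_\theta)-cR\|_\infty\le t'$, the triangle inequality gives $\|x-F_\theta\|_\infty\le t'+t'/\omega$. ∎

**Lemma 6.** *Let $R$ have at most $1/(2\epsilon)$ columns, and let $n\ge1/\epsilon$. There is a matrix $R'$ with $n$ columns and the same number of rows for which the following holds in each of the three models. A $(K,\epsilon)$-tester for $R'$ yields a tester with the same memory that separates $\operatorname{dist}(x,R)\le1$ from $\operatorname{dist}(x,R)>K$.*

*Proof.* Repeat each column $\lceil\epsilon n\rceil\le2\epsilon n$ times consecutively, and pad with zero columns. Replace each reading by the readings of its copies, and deliver zeros on the padding at the end. Normal inputs stay normal, and each violated coordinate becomes at least $\epsilon n$ violated coordinates. ∎

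## Appendix B. Proof of the Main Theorem

We prove Theorem 1 in six steps.

1. We define a game with simultaneous messages.
2. We attach values, so that its two input distributions have errors at most $2^{-D}$ and at least $1$, respectively.
3. We show that short messages cannot separate these distributions.
4. We turn the inputs into asynchronous streams.
5. We turn a tester for the streams into a protocol for the game.
6. We choose the parameters.

Fix an integer $D\ge3$ and a prime $q>D$. Put $W=(D+1)^2$ and $P=2D+1$. The *advantage* of a procedure between two distributions is the difference between its acceptance probabilities.

### Step 1. The game

Let $X=(\mathbb F_q^2)^D$. A point $i\in X$ has digits $i_1,\dots,i_D\in\mathbb F_q^2$, and we write $i_{<k}$, $i_{\ge k}$, and so on for parts of this sequence. Draw a secret $j\in X$ uniformly.

For $0\le p\le D$, let $\ell_p(u)=u^{(1)}+p\,u^{(2)}$ for $u\in\mathbb F_q^2$, and let
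$$L_{p,k}=\{u\in\mathbb F_q^2:\ell_p(u)=\ell_p(j_k)\}.$$
For fixed $k$, any two of these lines meet only in $j_k$. Define the following functions of $i$ and $j$:
$$\delta_0=0,\qquad\delta_k=[i_k=j_k],\qquad\chi_{p,k}=[i_k\in L_{p,k}]-\delta_k .$$
For each $k$, at most one of $\chi_{0,k},\dots,\chi_{D,k}$ is nonzero.

For every $k\in[D]$ and every suffix $(u_k,\dots,u_D)$, draw an independent *mark* $\tau_k(u_k,\dots,u_D)$ uniformly from $\{0,\dots,W-1\}$.

There are $P$ players: *carriers* $0,\dots,D$ and *sinks* $1,\dots,D$. Each point $i$ has a token, which starts with carrier $0$ and passes through rounds $k=1,\dots,D$. Suppose that carrier $p<k$ holds it before round $k$, and let $\tau=\tau_k(i_{\ge k})$.

- **(a)** If $\tau\le p$, carrier $p$ keeps it, provided that $i_k\in L_{p,k}$.
- **(b)** If $p<\tau\le k$, it passes to carrier $k$, provided that $\delta_{k-1}=0$.
- **(c)** If $\tau>k$, it passes to sink $k$, provided that $\delta_{k-1}=0$, $i_k\in L_{k,k}$, and $i_{>k}=j_{>k}$.

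If the relevant proviso fails, the token is destroyed. Sinks keep their tokens.

Let $A_p$ and $B_k$ be the sets of points whose tokens end with carrier $p$ and sink $k$, respectively. These sets are disjoint. Let $U$ be their union.

Rule (c) always removes a token from the carriers. Whether carrier $p$ holds a token after round $p$ therefore depends only on the marks and $j_{<p}$. This gives two dependency facts.

- **(D1)** $A_p$ is determined by the marks, $j_{<p}$, and the lines $L_{p,k}$ with $k>p$.
- **(D2)** $B_k$ is determined by the marks, $j_{<k}$, the line $L_{k,k}$, and $j_{>k}$.

In the game, carrier $p$ sees $(j_{<p},A_p)$ and sink $k$ sees $(j_{<k},B_k)$. Each player sends $b$ bits to a referee, who also sees $j$ and $U$. Public randomness is allowed.

Write $t_k=\tau_k(j_{\ge k})$. For $1\le k\le D$ and $0\le a\le k+1$, let $H_{k,a}$ be the distribution obtained by conditioning on
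$$t_m>m\ \ (m<k),\qquad t_k=a,\qquad t_m=0\ \ (m>k).$$
The referee has to separate $\mu_{\rm event}=H_{1,0}$ from $\mu_{\rm normal}=H_{D,D+1}$.

### Step 2. The values

We define functions $f_k$, $e_{p,k}$, and $e^*_{p,k}$ of $i$ and $j$, for $0\le p\le k\le D$. Start with $f_0=0$, $e_{0,0}=1$, and $e^*_{0,0}=0$. For $k\ge1$ and $p<k$, set
$$
\begin{aligned}
f_k&=f_{k-1}+\sum_{p<k}\chi_{p,k}\left(\tfrac12e_{p,k-1}+e^*_{p,k-1}\right),\\
e_{p,k}&=\tfrac12\chi_{p,k}\,e_{p,k-1},\qquad\qquad\quad e_{k,k}=-\sum_{p<k}e_{p,k},\\
e^*_{p,k}&=\delta_k\left(e_{p,k-1}+e^*_{p,k-1}\right),\qquad e^*_{k,k}=0 .
\end{aligned}
$$
Since at most one $\chi_{p,k}$ is nonzero, induction gives $|e_{p,k}|\le2^{-k}$. Also, $e^*_{p,k}=0$ whenever $\delta_k=0$.

The *value* of carrier $0$ is $g_0=1$. For $k\ge1$, the value of both carrier $k$ and sink $k$ is $g_k=f_{k-1}$. As a function on $X$, $g_k$ is determined by $j_{<k}$.

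**Lemma 7.** *Under $\mu_{\rm normal}$, every player's value is within $2^{-D}$ of $f_D$ at every point of that player's set. Under $\mu_{\rm event}$, we have $j\in A_0$ and $g_0(j)-f_D(j)=1$.*

*Proof.* We first show that if carrier $p$ holds the token of $i$ after round $k$, then at $i$,
$$g_p-f_k=e_{p,k}+e^*_{p,k}. \tag{1}$$
This holds for $k=0$. For $k\ge1$ there are three cases.

- The token stays with $p<k$, and $\delta_k=1$. Every $\chi_{\cdot,k}$ vanishes, so neither side of (1) changes.
- The token stays with $p<k$, and $\delta_k=0$. Then $\chi_{p,k}=1$, and both sides equal $\frac12e_{p,k-1}$.
- The token passes to carrier $k$. Then $\delta_{k-1}=0$, so every $e^*_{\cdot,k-1}$ vanishes. Hence $g_k-f_k=f_{k-1}-f_k=e_{k,k}$.

Under $\mu_{\rm normal}$ we have $t_D>D$, so no point with $i_D=j_D$ ends with a carrier. Thus $e^*_{p,D}=0$ on $A_p$, and (1) gives the claim for carriers.

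For $i\in B_k$ we have $i_k\in L_{k,k}$ and $i_{>k}=j_{>k}$. Hence $\chi_{p,m}=0$ whenever $m\ge k$ and $p<m$, and so $f_D(i)=f_{k-1}(i)=g_k(i)$.

Under $\mu_{\rm event}$ every $t_k$ is zero, so carrier $0$ keeps the token of $j$. At $i=j$ every $\chi_{p,k}$ vanishes, so $f_D(j)=0$. ∎

We also need factorization norms, viewing these functions as matrices indexed by $j$ and $i$. We have $\gamma_2(\delta_k)\le1$ and $\gamma_2(\chi_{p,k})\le2$. Put $N_k=\sum_p\gamma_2(e_{p,k})$ and $N_k^*=\sum_p\gamma_2(e^*_{p,k})$. The recursions give
$$N_k\le2N_{k-1},\qquad N_k^*\le N_{k-1}+N_{k-1}^*,\qquad\gamma_2(f_k)\le\gamma_2(f_{k-1})+N_{k-1}+2N_{k-1}^* .$$
Therefore $N_k,N_k^*\le2^k$, and
$$\gamma_2(f_k)\le3\cdot2^k. \tag{2}$$

### Step 3. The game is hard

**Lemma 8.** *A protocol with $b$-bit messages has advantage at most $2(D+1)^3\sqrt{b/q}$ between $\mu_{\rm normal}$ and $\mu_{\rm event}$.*

*Proof.* Fix the public randomness. Round $k$ treats all marks above $k$ alike, so $H_{k,k+1}$ and $H_{k+1,0}$ induce the same inputs. There are $\sum_{k=1}^D(k+1)\le W$ remaining pairs $H_{k,a},H_{k,a+1}$, with $0\le a\le k$. It suffices to bound the advantage for each pair by $2\sqrt{bW/q}$.

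*Conditioning.* Let $\mathcal E$ be the union of the two equally likely events that define $H_{k,a}$ and $H_{k,a+1}$, and condition on $\mathcal E$. Put $L=L_{a,k}$. Let $E$ be the set of $u\in L$ for which $\mathcal E$ would still hold if $j_k$ were replaced by $u$. For $u\in E$, put
$$z_u=\tau_k(u,j_{>k})\in\{a,a+1\}.$$

Condition further on $L$, on $E$, on the digits of $j$ other than $j_k$, and on all marks other than the $z_u$. Then $j_k$ is uniform on $E$, the vector $z$ is uniform on $\{a,a+1\}^E$, and the two are independent. The two distributions correspond to the two values of $z_{j_k}$. In particular, the data we have conditioned on have the same law under both.

*The effect of one mark.* Fix $j_k\in E$, and change one $z_u$. This affects only tokens with $i_{\ge k}=(u,j_{>k})$ that are with a carrier before round $k$.

All such tokens have $\delta_{k-1}=0$. This is trivial for $k=1$. For $k\ge2$, membership of $u$ in $E$ gives $\tau_{k-1}(j_{k-1},u,j_{>k})>k-1$, so a token with $i_{k-1}=j_{k-1}$ has already left the carriers. Furthermore, the affected tokens neither move nor are destroyed after round $k$, because $i_m=j_m$ and $t_m=0$ for $m>k$.

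If $a<k$, the marks $a$ and $a+1$ select the same rule unless the holder is carrier $a$. In that case, since $u\in L_{a,k}$, the point ends in $A_a$ or in $A_k$, respectively. If $a=k$, then since $u\in L_{k,k}$, each affected point ends in $A_k$ or in $B_k$, respectively.

Thus $z$ only moves points between two particular players. The union $U$ and the inputs of all other players are functions of $j_k$ alone. By (D1) and (D2), the inputs of the two particular players depend on $j_k$ only through $L$, which is fixed. Their messages therefore form a function $\Phi(z)$ with at most $2^{2b}$ values.

The referee's view is a function of $(j_k,\Phi(z))$. By Lemma 4, the conditional advantage is at most $2\sqrt{b/|E|}$.

*The size of $E$.* Given $j$ and $\mathcal E$, the points of $L\setminus\{j_k\}$ belong to $E$ independently, because their conditions involve disjoint sets of marks. Each belongs with the same probability
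$$\psi\ge\frac2W\Big(1-\sum_{m=1}^{k-1}\frac{m+1}W\Big)\ge\frac1W .$$
So $|E|$ is distributed as $1+\mathrm{Bin}(q-1,\psi)$, and $\mathbb E[1/|E|]\le1/(q\psi)\le W/q$. Jensen's inequality completes the proof. ∎

### Step 4. The streams

In a stream, an early player could pass its lines to a later one, and two lines reveal a digit of $j$. We prevent this by surrounding each player's input with decoys.

Order the players as carrier $0$, carrier $1$, sink $1$, …, carrier $D$, sink $D$, and renumber them $h=1,\dots,P$. Player $h$ has a set $S_h$, a prefix $\pi_h$ of $j$, and a value $G_h$ determined by $\pi_h$. Each $\pi_h$ determines all earlier prefixes.

Let $Y=X\times[q]^P$, so that $|Y|=q^{4D+1}$. Draw $v\in[q]^P$ uniformly and independently of everything else, and put $\theta=(j,v)\in Y$. Define a $Y\times Y$ matrix by
$$F_\theta(i,w)=\sum_{h=1}^P\big([w_{<h}=v_{<h}]-[w_{\le h}=v_{\le h}]\big)G_h(i)+[w=v]\,f_D(i).$$
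Thus $F_\theta$ equals $f_D$ on the copy $X\times\{v\}$. It equals $G_h$ on each copy whose index first differs from $v$ at position $h$. By (2),
$$\gamma_2(F)\le2\Big(1+2\sum_{k=1}^D3\cdot2^{k-1}\Big)+3\cdot2^D\le15\cdot2^D .$$
Lemma 5 with $\omega=1$ and $\alpha=2^{-D}$ gives a matrix $R$ with $2|Y|$ columns and $r=O(16^D\log|Y|)$ rows.

Let $\bar\mu$ be the equal mixture of $\mu_{\rm normal}$ and $\mu_{\rm event}$. A *packet* for player $h$ is a pair $(S,w')$ with $S\subseteq X$ and $w'\in[q]^{P-h}$. The *true packet* is $(S_h,v_{>h})$. Let $\nu_h$ be its conditional law given $\pi_h$ under $\bar\mu$.

The stream has phases $h=1,\dots,P$, followed by a final phase.

- Phase $h$ consists of packets numbered $1,\dots,q$. Packet number $v_h$ is the true one. The others are independent *decoys* drawn from $\nu_h$.
- If packet number $t$ is $(S,w')$, it delivers the reading $G_h(i)$ at coordinate $\big(i,(v_{<h},t,w')\big)$ for each $i\in S$, in a fixed order.
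- The final phase delivers $F_\theta$ on all remaining coordinates of $Y$, and then delivers $F_\theta$ on the second block of $|Y|$ columns.

The decoys occupy distinct copies of $X$, all different from copy $v$. The true packets occupy disjoint subsets of copy $v$. Hence every coordinate is delivered exactly once.

The delivered vector is $(x,F_\theta)$, where $x$ agrees with $F_\theta$ outside $U\times\{v\}$. By Lemmas 5 and 7, its distance from the row space of $R$ is at most $2^{1-D}$ under $\mu_{\rm normal}$ and at least $1/2$ under $\mu_{\rm event}$.

Finally, multiply all readings by $2^{D-1}$. The two distances become at most $1$ and at least $2^{D-2}$. Every reading has absolute value at most $15\cdot2^{2D-1}$.

### Step 5. From a tester to a protocol

**Lemma 9.** *Suppose that a tester with $s$ bits has advantage at least $1/3$ between the two stream distributions. Then the game has a protocol with $b=s+\lceil\log(24P)\rceil$ and advantage at least $1/4-3P\sqrt{s/q}$.*

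*Proof.* Fix a random string for which the tester's advantage is at least $1/3$. Let $\sigma_0$ be its initial state and $\sigma_h$ its state after phase $h$. Then $\sigma_h$ is a function of $(\sigma_{h-1},\pi_h,v_{<h})$ and the $q$ packets of phase $h$.

Given $(\sigma_{h-1},\pi_h,v_{<h})$, let $Q_h$ be the law of $\sigma_h$ when all $q$ packets are drawn independently from $\nu_h$. Let $Q_h'$ be its law when packet number $v_h$ is instead fixed to be the true packet.

*Generating states first.* Given the inputs of the game and $v$, a run of the tester can be generated in two stages.

1. Draw $\sigma_h$ from $Q_h'$, for $h=1,\dots,P$ in turn.
2. For each $h$, scan an infinite list of independent samples from $\nu_h^{\otimes(q-1)}$. Take as decoys the first tuple that, together with the true packet, leads from $\sigma_{h-1}$ to $\sigma_h$.

This gives the correct joint law, because the decoys of different phases are independent given the states.

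Given $\sigma_h$, the position of the chosen tuple is geometric with mean $1/Q_h'(\sigma_h)$. Averaged over $\sigma_h\sim Q_h'$, its mean is at most $2^s$. By Markov's inequality, all $P$ positions are below $2^b$, except with probability at most $P2^{s-b}\le1/24$.

*The protocol.* Run the same process with $Q_h$ in place of $Q_h'$. The public randomness supplies $v$, the coins used to draw the states, and a list for each $h$ and each possible $\pi_h$.

Player $h$ knows $\pi_h$, and can therefore compute $\sigma_1,\dots,\sigma_h$ without communication. It also knows its true packet. It sends the position of the first suitable tuple, or a failure symbol if there is none below $2^b$.

The referee rejects on failure. Otherwise it knows $\theta$, $\sigma_P$, and all the decoys. It also knows $U$, and hence the set of coordinates delivered so far. It runs the final phase and returns the tester's answer.

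*The cost of replacing $Q_h'$ by $Q_h$.* Consider the protocol's process under $\bar\mu$. Here $\sigma_{h-1}$ is generated from $\pi_h$, $v_{<h}$, and independent coins. Given $(\sigma_{h-1},\pi_h,v_{<h})$, the index $v_h$ is therefore uniform, the true packet has law $\nu_h$, and the two are independent. Lemma 4 gives
$$\mathbb E_{\bar\mu}\,\mathrm{TV}(Q_h,Q_h')\le\sqrt{s/(2q)} .$$
Under either component of $\bar\mu$, this expectation is at most twice as large.

Couple the two processes one state at a time, and use the same lists in both. Under either input distribution, their states differ with probability at most $2P\sqrt{s/(2q)}$. The protocol's advantage is thus at least
$$\frac13-2\Big(\frac1{24}+2P\sqrt{\frac s{2q}}\Big)\ge\frac14-3P\sqrt{\frac sq}. \qquad∎$$

### Step 6. The parameters

Put
$$D=\lfloor\log K\rfloor+3,\qquad q_0=(4\epsilon)^{-1/(4D+1)} .$$
Then $2^{D-2}>K$, $2^D\le8K$, and
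$$q_0\ge\tfrac12\,\epsilon^{-1/(4\log K+13)}. \tag{3}$$

Whenever both normal inputs and events exist, a tester needs $s\ge1$. If $q_0<2D+2$, then by (3) the claimed bound is at most $1$ for a small absolute constant $c_0$. In that case $R=0$ suffices.

Otherwise, Bertrand's postulate gives a prime $q$ with $D<q_0/2<q\le q_0$. The matrix of Step 4 has $2q^{4D+1}\le1/(2\epsilon)$ columns and $O(K^4\log(1/\epsilon))$ rows. Its readings are bounded by $15\cdot2^{2D-1}\le480K^2$. Extend it to $n$ columns by Lemma 6.

An asynchronous $(K,\epsilon)$-tester for the extended matrix has advantage at least $1/3$ between the streams of Step 4. Since $s\le b$ and $3P\le(D+1)^3$, Lemmas 8 and 9 give
$$\frac14\le3P\sqrt{s/q}+2(D+1)^3\sqrt{b/q}\le3(D+1)^3\sqrt{b/q}.$$
Hence
$$s+\lceil\log(24P)\rceil\ge\frac q{144(D+1)^6}.$$
As $s\ge1$, the left side is $O(sD)$, so $s=\Omega(q/D^7)$. Together with $q>q_0/2$, inequality (3), and $D=O(\log(2K))$, this proves Theorem 1. ∎
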